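\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Rlin}{\calR^{\mathrm{linear}}_{m,p,D}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Norm-Based Capacity Control by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the group-norm capacity bound of
Neyshabur, Tomioka and Srebro for RELU networks, in which sorting pairs of
numbers takes the place of the contraction lemma.
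\end{abstract}

\noindent\textbf{Keywords:} Rectified linear networks, Rademacher complexity,
rearrangement

\section{Introduction}

It is easy to see why the norm controls the capacity of a linear predictor.
Whatever the weights $w$ are, the correlation of the predictions with a sign
vector $\xi$ is at most $\norm{w}_p\norm{\sum_i\xi_ix_i}_{p^*}$, and it only
remains to average over $\xi$. \citet[Theorem~1]{nts15} extended the conclusion
to networks of rectified linear units (RELUs). They bounded the Rademacher
complexity by that of linear predictors, times the product of the group norms
of the layers, times an explicit factor per layer. Their proof is of a
different kind. It compares expected suprema over classes of decreasing depth,
using the contraction lemma at each step.

Can the linear argument itself be extended? That is, can we write down a single
function of $\xi$, depending on the sample but not on the weights, that bounds
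the correlation of every unit-norm network and whose mean is easy to estimate?

In this paper we construct such a function. The observation behind it is that
sorting the two numbers $b+t$ and $b-t$ gives $b+\abs{t}$ and $b-\abs{t}$.
Taking absolute values therefore only permutes a table of correlations, and a
RELU is the average of the identity and the absolute value. In
Section~\ref{sec:group} we deduce the theorem of \citet{nts15} for all its
parameters, with slightly smaller constants. Nothing is assumed beyond
H\"older's and Jensen's inequalities and elementary calculus. In
Section~\ref{sec:depth} we note that the same function also gives the known
path-norm and square-root-depth bounds.

The simplest earlier proof we know is the original ``peeling'' argument.
\citet{grs18} streamlined it and carried it out inside an exponential moment,
and this version is used by \citet{bk19}, \citet{sellke23}, \citet{gonon23} and
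\citet{nn26}. For the theorem at hand, peeling has three ingredients. The first
is the contraction lemma \citep[Theorem~4.12]{lt91}. Its shortest version
\citep[Lemma~26.9]{ssbd14} is proved by conditioning on all signs but one,
merging two suprema into a supremum over pairs, and separating them again by
symmetry. Here it is replaced by the observation above. The second is a lemma
reducing a supremum over weight matrices to a supremum over one normalized
unit. We work with one fixed network, so there is no such supremum, and
H\"older's inequality suffices. The third is a bound for linear predictors,
drawn from Khintchine's inequality and Massart's lemma in two ranges of $p$. We
cover both ranges by one computation.

The tools we use are not new. The sorting operator is the one used for
monotonicity testing by \citet{gglrs00}, and is the compression of
\citet{kleitman66} applied to functions. Our Claim~\ref{clm:sort} is a close
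relative of the reverse Sauer inequality \citep[see][]{br95}. The weights we
attach to units are essentially the subnetwork variations of \citet{bk19}, and
the computation for linear predictors is the usual sub-Gaussian proof of
Khintchine's inequality. Our contribution is the use of sorting to bound
networks pointwise in $\xi$, which we have not seen elsewhere.

\section{Preliminaries: Layered RELU Networks}

We follow the notation of \citet{nts15}. A network of depth $d$ and width $H$
computes
\[
f_W(x)=W_d\,\sigma(W_{d-1}\,\sigma(\cdots\sigma(W_1x))),\qquad x\in\R^D,
\]
where $W_1,\dots,W_{d-1}$ have $H$ rows and $W_d$ has one. The only property of
the RELU $\sigma(z)=[z]_+$ that we need is
\begin{equation}\label{eq:relu}
\sigma(z)=\tfrac12z+\tfrac12\abs{z}.
\end{equation}
Both $\sigma$ and $\abs{\cdot}$ act on vectors and matrices entry by entry.

For $1\le p,q\le\infty$, let $\norm{A}_{p,q}$ be the $\ell_q$ norm of the vector
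of $\ell_p$ norms of the rows of $A$. The two group-norm measures are
\[
\gamma_{p,q}(W)=\prod_{k=1}^d\norm{W_k}_{p,q},\qquad
\mu_{p,q}(W)=\Bigl(\sum_{k=1}^d\norm{W_k}_{p,q}^q\Bigr)^{1/q},
\]
the latter being a maximum when $q=\infty$. For a measure $\alpha$, the class
$\calN^{d,H}_{\alpha\le a}$ consists of the functions $f$ with
$\inf\{\alpha(W):f_W=f\}\le a$. We write $1/p+1/p^*=1$ and
\[
h=H^{[\frac1{p^*}-\frac1q]_+},\qquad\text{so that}\qquad
\norm{a}_{p^*}\le h\norm{a}_q\quad\text{for all }a\in\R^H.
\]

Given a sample $x_1,\dots,x_m\in\R^D$, let $B=\max_i\norm{x_i}_{p^*}$. All
expectations are over a uniform $\xi\in\{\pm1\}^m$, and logarithms are natural.
The Rademacher complexity of a class $\mathcal F$ is
$\calR_m(\mathcal F)=\frac1m\E\sup_{f\in\mathcal F}\abs{\sum_i\xi_if(x_i)}$.
For linear predictors of unit $\ell_p$ norm it equals, by duality,
\[
\Rlin=\frac1m\E F_1,\qquad\text{where}\quad
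F_1(\xi)=\Bigl\lVert\sum_{i=1}^m\xi_ix_i\Bigr\rVert_{p^*}.
\]

\section{Group Norm Regularization}\label{sec:group}

Let $F$ be a real function on $\{\pm1\}^m$. To \emph{sort $F$ in direction
$i$}, pair up the sign vectors that differ only in coordinate $i$. In each
pair, move the larger value of $F$ to the vector with $\xi_i=+1$ and the
smaller to the vector with $\xi_i=-1$. Let $F^\uparrow$ be the result of
sorting in directions $1,\dots,m$ in turn. Since values are only swapped,
\emph{$F^\uparrow$ has the same distribution as $F$}.

\begin{claim}\label{clm:sort}
Let $t\in\R^m$ and $c\ge0$. If $\inner{\xi}{t}\le cF(\xi)$ for all $\xi$, then
$\inner{\xi}{\abs{t}}\le cF^\uparrow(\xi)$ for all $\xi$.
\end{claim}

\begin{proof}
On a pair in direction $i$, the hypothesis reads $b+t_i\le cu$ and
$b-t_i\le cv$, where $b=\sum_{l\ne i}\xi_lt_l$ and $u,v$ are the two values of
$F$. Hence $b+\abs{t_i}\le c\max\{u,v\}$ and $b-\abs{t_i}\le c\min\{u,v\}$.
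This is the hypothesis again, with $F$ sorted in direction $i$ and $t_i$
replaced by $\abs{t_i}$. Repeat for $i=1,\dots,m$.
\end{proof}

\subsection{Generalization and Capacity}

\begin{theorem}\label{thm:main}
For any $d,H\ge1$, any $1\le p,q\le\infty$ and any sample $x_1,\dots,x_m\in\R^D$,
\begin{align*}
\calR_m(\calN^{d,H}_{\gamma_{p,q}\le\gamma})
&\le\gamma\left(\tfrac32H^{[\frac1{p^*}-\frac1q]_+}\right)^{d-1}\Rlin\\
&\le\gamma\left(\tfrac32H^{[\frac1{p^*}-\frac1q]_+}\right)^{d-1}
B\sqrt{\frac{\min\{p^*,2\log(2D)\}}{m}},
\end{align*}
where the second inequality requires $p\le2$. Both bounds also hold for
$\calN^{d,H}_{\mu_{p,q}\le\mu}$, with $\gamma$ replaced by $\mu^d/d^{d/q}$.
\end{theorem}

Theorem~1 of \citet{nts15} is this statement for $p<\infty$, with the weaker
factors $2$, $4\log(2D)$ and $\mu^d/d^{(d-1)/q}$ in place of $\frac32$,
$2\log(2D)$ and $\mu^d/d^{d/q}$.

\begin{proof}
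Starting from $F_1$, define
\begin{equation}\label{eq:F}
F_{k+1}(\xi)=\tfrac12F_k(\xi)
+\tfrac12\max\bigl\{F_k^\uparrow(\xi),F_k^\uparrow(-\xi)\bigr\}.
\end{equation}
These functions are non-negative and do not depend on any weights. Bounding the
maximum by the sum gives $\E F_{k+1}\le\frac32\E F_k$.

Fix a network $W$, and let $z_{k,j}\in\R^m$ list the values of unit $j$ of
layer $k$ on the sample, before activation. Put $a_1[j]=\norm{W_1[j,:]}_p$ and
$a_{k+1}=\abs{W_{k+1}}a_k$. We show that
\begin{equation}\label{eq:unit}
\abs{\inner{\xi}{z_{k,j}}}\le a_k[j]\,F_k(\xi)\qquad\text{for all $j$ and $\xi$.}
\end{equation}
For $k=1$ this is H\"older's inequality. If it holds for $k$, then
Claim~\ref{clm:sort}, read at $\xi$ and at $-\xi$, gives
\[
\bigl\lvert\inner{\xi}{\abs{z_{k,j}}}\bigr\rvert
\le a_k[j]\max\bigl\{F_k^\uparrow(\xi),F_k^\uparrow(-\xi)\bigr\}.
\]
Averaging this with \eqref{eq:unit} and using \eqref{eq:relu}, we get
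$\abs{\inner{\xi}{\sigma(z_{k,j})}}\le a_k[j]F_{k+1}(\xi)$. Since
$z_{k+1,l}=\sum_jW_{k+1}[l,j]\,\sigma(z_{k,j})$, the triangle inequality gives
\eqref{eq:unit} for $k+1$.

Now $\norm{a_1}_q=\norm{W_1}_{p,q}$, and H\"older's inequality in each row gives
\[
\norm{a_{k+1}}_q\le\norm{W_{k+1}}_{p,q}\norm{a_k}_{p^*}
\le h\norm{W_{k+1}}_{p,q}\norm{a_k}_q .
\]
So at the output unit, \eqref{eq:unit} yields
\begin{equation}\label{eq:pointwise}
\Bigl\lvert\sum_{i=1}^m\xi_if_W(x_i)\Bigr\rvert
\le a_d\,F_d(\xi)\le\gamma_{p,q}(W)\,h^{d-1}F_d(\xi)
\qquad\text{for all $W$ and $\xi$.}
\end{equation}
Every $f\in\calN^{d,H}_{\gamma_{p,q}\le\gamma}$ thus has correlation at most
$\gamma h^{d-1}F_d(\xi)$ in absolute value. As
$\E F_d\le(\frac32)^{d-1}m\Rlin$, the first inequality follows. The second
concerns only linear predictors, and is Lemma~\ref{lem:linear} in
Appendix~\ref{sec:linear}. The statement for $\mu_{p,q}$ follows from the
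inequality of arithmetic and geometric means,
$\gamma_{p,q}(W)\le(\mu_{p,q}(W)/d^{1/q})^d$.
\end{proof}

\subsection{Range of the Parameters}

When $q\le p^*$ we have $h=1$, and the width plays no role. The proof then also
applies to countably infinite layers of finite norm: \eqref{eq:unit} gives
$\norm{z_{k,j}}_1\le a_k[j]\max_\xi F_k(\xi)$, so all sums over units converge
absolutely.

The appendix of \citet{nts15} restates their theorem with $2\log(2D)$ and
without the restriction $p\le2$. Theorem~\ref{thm:main} confirms that constant,
but the restriction is necessary. For $D=m$ and $x_i=e_i$ we have
$\Rlin=m^{-1/p}$, which exceeds $\sqrt{p^*/m}$ when $p>2$ and $m$ is large.
Lemma~\ref{lem:linear} gives the matching upper bound in this range.

\section{Path Regularization and Depth}\label{sec:depth}

We record two further consequences of \eqref{eq:pointwise}. Neither is needed
for Theorem~\ref{thm:main}.

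\paragraph{Paths}
For $p=1$, the number $a_d$ is the sum, over all paths from an input to the
output, of the product of the absolute weights. This is the path regularizer
$\phi_1(W)$ of \citet{nts15}. Hence, with no rebalancing of the weights,
\[
\calR_m(\calN^{d,H}_{\phi_1\le\phi})
\le\phi\,(\tfrac32)^{d-1}\,\calR^{\mathrm{linear}}_{m,1,D}.
\]

\paragraph{Depth}
\citet{grs18} observed that a constant factor per layer costs only $\sqrt d$ if
it is incurred inside a rapidly growing convex function. For this they need the
stronger, convex form of the contraction lemma. Sorting preserves the whole
distribution, so we can use their idea with no change to Claim~\ref{clm:sort}.
By convexity, \eqref{eq:F} gives
\begin{equation}\label{eq:moments}
\E F_{k+1}^s\le\tfrac32\,\E F_k^s\qquad\text{for every }s\ge1.
\end{equation}
Taking $s$ large gives a bound of the type proved by \citet{grs18} and
\citet{bk19} (see Appendix~\ref{sec:sqrt}):

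\begin{corollary}\label{cor:sqrt}
For any $d,H\ge1$, $1\le p\le2$ and $1\le q\le\infty$,
\[
\calR_m(\calN^{d,H}_{\gamma_{p,q}\le\gamma})
\le\gamma\,h^{d-1}B\sqrt{\frac{2d+\min\{p^*,2\log D\}}{m}}.
\]
\end{corollary}

\section{Summary and Open Issues}

A deep RELU network can be treated like a linear predictor: its correlation
with any sign vector is at most its norm times one fixed function of the signs.
That function is obtained from the linear one by permuting values, taking
maxima and averaging, which makes its moments easy to bound.

The argument is simpler than contraction partly because it is less general. It
extends to activations $\alpha z+\beta\abs{z}$, which are exactly the
non-negatively homogeneous ones, but Claim~\ref{clm:sort} says nothing about
other Lipschitz activations. The improvement from $2$ to $\frac32$ is
incidental, since \eqref{eq:relu} would give it in the peeling proof as well.

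We do not settle the question of \citet{nts15} of whether the dependence on the
depth can be removed from the bound when $q\le p^*$. In our proof it arises
only from the maximum in \eqref{eq:F}, which accounts for the two possible
signs of an outgoing weight.

\appendix

\section{Rademacher Complexities}

\subsection{Linear Predictors}\label{sec:linear}

Bounds of the following kind are standard. We include a proof so that
Theorem~\ref{thm:main} rests on no cited result.

\begin{lemma}\label{lem:linear}
If $p\le2$ then $\Rlin\le B\sqrt{\min\{p^*,2\log(2D)\}/m}$. If $p>2$ then
$\Rlin\le Bm^{-1/p}$.
\end{lemma}

\begin{proof}
Write $r=p^*$, $Y=\sum_i\xi_ix_i$ and $v_j=(\sum_ix_i[j]^2)^{1/2}$, so that
$F_1=\norm{Y}_r$ and $\E Y[j]^2=v_j^2$. For $s\ge2$,
\begin{equation}\label{eq:scalar}
\E\abs{Y[j]}^s\le2(s/e)^{s/2}v_j^s .
\end{equation}
Indeed, we may assume $v_j=1$. Then $u\le e^{u-1}$ with $u=\abs{Y[j]}/\sqrt s$,
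followed by $\cosh y\le e^{y^2/2}$, gives
\[
s^{-s/2}\,\E\abs{Y[j]}^s\le e^{-s}\,\E e^{\sqrt s\abs{Y[j]}}
\le2e^{-s}\prod_i\cosh\bigl(\sqrt s\,x_i[j]\bigr)\le2e^{-s/2}.
\]

Let $p\le2$. For finite $s$ with $2\le s\le r$, Jensen's and H\"older's
inequalities give
\begin{equation}\label{eq:columns}
\sum_jv_j^s\le m^{s/2-1}\sum_i\norm{x_i}_s^s\le m^{s/2}D^{1-s/r}B^s .
\end{equation}
Since $\norm{Y}_r\le\norm{Y}_s$, summing \eqref{eq:scalar} over $j$ yields
\begin{equation}\label{eq:vector}
\E F_1^s\le2D^{[1-s/r]_+}e^{-s/2}\,\bigl(B\sqrt{sm}\bigr)^s .
\end{equation}
Take $s=\min\{r,2\log(2D)\}$. If $D\ge2$, then $s\ge2$ and
$2D^{1-s/r}\le e^{s/2}$ for either value of the minimum, so
$\E F_1\le(\E F_1^s)^{1/s}\le B\sqrt{sm}$. If $D=1$, then directly
$\E F_1\le v_1\le B\sqrt m\le B\sqrt{sm}$.

For $p>2$ we have $1\le r<2$, so
$(\E F_1)^r\le\E F_1^r\le\sum_jv_j^r\le\sum_{i,j}\abs{x_i[j]}^r\le mB^r$.
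\end{proof}

\subsection{Proof of Corollary~\ref{cor:sqrt}}\label{sec:sqrt}

\begin{proof}
We keep the notation above. Inequality \eqref{eq:vector} also holds for
$s>r\ge2$. Indeed, the triangle inequality in $L_{s/r}$, then
\eqref{eq:scalar}, then \eqref{eq:columns} with exponent $r$, give
\[
(\E F_1^s)^{r/s}\le\sum_j\bigl(\E\abs{Y[j]}^s\bigr)^{r/s}
\le\bigl(2(s/e)^{s/2}\bigr)^{r/s}m^{r/2}B^r .
\]
Take $s=2d+\min\{r,2\log D\}$. Either $s\ge r$ or $e^{s/2}=e^dD$, and in both
cases $2^dD^{[1-s/r]_+}\le e^{s/2}$. By \eqref{eq:moments} and
\eqref{eq:vector},
\[
(\E F_d)^s\le\E F_d^s\le2^{d-1}\,\E F_1^s\le\bigl(B\sqrt{sm}\bigr)^s ,
\]
and the corollary follows from \eqref{eq:pointwise}.
\end{proof}

\end{document}
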